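\documentclass[journal,comsoc,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\varepsilon_{l,\mathrm{opt}}}

\begin{document}

\title{Status Updating for Remote Inference under Two-Way Delay: A Proof Without Bellman~Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a scheduler that sends packets of a fixed length to a remote predictor over links with Markovian forward and feedback delays. The inference error is a possibly non-monotone function of the Age of Information (AoI). Ar{\i}, Shisher, Sun, and Uysal derived an index-based threshold policy for this problem from the Bellman equations of two semi-Markov decision processes. We give an elementary proof of their optimality theorem. Each time slot is charged to the packet in use at the receiver. Different packets then depend on different decisions, so the cost can be minimized one packet at a time. We assume that the error is bounded below and that fixed waiting times have finite expected cost and duration. The theorem is proved whenever the optimal error is below the lower limit $\lambda$ of the average error without updates and, more generally, whenever the threshold equation has a root not exceeding $\lambda$. The original statement lists no such condition, but an example shows that one is needed. If the error function or the transmission delays are bounded, our condition is necessary as well as sufficient.
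\end{abstract}

\section{Introduction}
A predictor that tracks a distant system, such as a digital twin of a spacecraft, works with data that have aged in transit. Its accuracy depends on the Age of Information (AoI) of those data, which is the time elapsed since they were generated \cite{kaul}. This dependence need not be monotone: when the target is periodic or responds with a lag, an older sample may be the more useful one \cite{shisher22,shisher24}. The transmitter therefore has to choose both when to send and how old the transmitted samples should be.

Ar{\i}, Shisher, Sun, and Uysal \cite{ari} studied this problem for networks whose forward and feedback delays are driven by a Markov chain. Their main result \cite[Theorem~1]{ari} describes an optimal policy for each fixed packet length. The transmitter waits until an index reaches a threshold, and it selects the buffer position from the last delay state alone. The threshold is the unique root of a scalar equation and equals the optimal average error.

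The proof in \cite{ari} starts from the average-cost Bellman equation of a Semi-Markov Decision Process (SMDP) with infinitely many states and actions. It relies on dynamic programming theory for the existence of a solution and for the optimality of the minimizing actions. The waiting rule is obtained by induction on the waiting time, the buffer rule from a second SMDP with its own Bellman equation, and the threshold equation from the relative value function.

This machinery can be avoided. Subtract a constant $\beta$ from the error in every slot, and let $Q$ be the partial sum of the resulting function of AoI. While packet $i$ is in use, the receiver accumulates the cost
\[
Q(\text{age at replacement})-Q(\text{age at delivery}).
\]
This expression involves only two decisions: the buffer position of packet $i$ and the wait that follows its acknowledgment. Neither decision appears in the cost of another packet, and neither affects the delay chain. Hence there is no future cost to take into account.

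The contributions of this paper are as follows:
\begin{itemize}
\item We derive all the conclusions of \cite[Theorem~1]{ari} from this observation (Theorem~\ref{thm}). Optimality holds among all causal policies, including randomized ones. Beyond basic analysis and conditional expectation, the only tool is the law of large numbers for a finite Markov chain. The error and the delays may be unbounded. We assume that the error is bounded below and satisfies an integrability condition. We also require that the threshold equation have a root not exceeding $\lambda$, the lower limit of the average error without updates, and we prove that such a root exists whenever the optimal error is below $\lambda$.
\item We examine this last requirement (Proposition~\ref{prop}). The statement in \cite{ari} carries no explicit hypothesis, and we give a bounded error function for which it fails. The requirement is automatic if the running averages of the error function tend to infinity. If these averages are bounded, or if the transmission delays are bounded, it holds in every instance in which the statement in \cite{ari} is true.
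\end{itemize}
The second result of \cite{ari}, which simplifies a Bellman equation for time-variable packet lengths, is not treated here.

\subsection{Related Work}
Optimal waiting between updates was studied for non-decreasing age penalties in \cite{sun17,suncyr}. Sun and Cyr \cite{suncyr} express the cost between two deliveries as a difference of values of an antiderivative, and they treat the ratio of cost to time with an extension of Dinkelbach's method \cite{dinkelbach}. We borrow both devices. Their analysis concerns i.i.d.\ delays and policies with regenerative inter-sampling times.

For non-monotone penalties, selection from a buffer and index-based waiting rules were developed in \cite{shisher22,shisher24,shisher23}, under i.i.d.\ delays and immediate feedback. The connection with the Gittins index is due to \cite{shisher22}.

The closest works are \cite{ari} and its conference version \cite{ariisit}. The latter treats unit-length packets and assumes a bounded error function and finite mean delays. The policy and the threshold equation below are those of \cite{ari}. The fact that the AoI evolves separately in different inter-delivery intervals is pointed out in \cite{ariisit}. In \cite{ari}, these intervals define the second SMDP, after the first Bellman equation has fixed the waiting rule. Concavity in the threshold is also used there. Our contribution is to use the decomposition alone to derive both rules and to compare them with an arbitrary causal policy. The summation over packets follows the usual proof of Wald's identity, and the condition that the optimal error be below $\lambda$ is analogous to Borkar's near-monotonicity condition \cite{borkar}.

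\section{System Model}
We use the model of \cite{ari}. Time is slotted, and the transmitter stores the latest $B$ samples of a source. Every packet consists of $l$ consecutive samples, where $l\in\{1,\ldots,B\}$ is fixed. Packet $i$ is submitted in slot $S_i$, at which time its freshest sample has age $b_i\in\{0,\ldots,B-l\}$. It is delivered in slot $D_i=S_i+T_i$, and its acknowledgment (ACK) arrives in slot $A_i=D_i+F_i$. The next packet is submitted in slot $S_{i+1}=A_i+\tau_{i+1}$, where $\tau_{i+1}\in\{0,1,\ldots\}$.

\subsection{Communication Network Model}
The delay states $C_1,C_2,\ldots$ form an irreducible Markov chain on $\{1,\ldots,N\}$ with stationary distribution $\mu$. Given this chain, the pairs $(T_i,F_i)$ of positive integers are independent, and the law of the $i$-th pair is determined by $C_i$. The scheduler has no influence on the sequence $(C_i,T_i,F_i)_{i\ge1}$. We write $\E_c$ for an expectation in which $(C,T,F)$ has the law of $(C_{i+1},T_{i+1},F_{i+1})$ given $C_i=c$.

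\subsection{Inference Error as a Function of AoI}
The AoI at the receiver is
\begin{equation}
\Delta(t)=t-S_i+b_i,\qquad D_i\le t<D_{i+1},
\end{equation}
and $\Delta(t)=\Delta(0)+t$ for $t<D_1$. A slot with AoI $\delta$ incurs the error $\eps(\delta)$, which is denoted by $\eps(\delta,l)$ in \cite{ari}. We make the following standing assumption.

\begin{assumption}\label{ass}
The function $\eps:\{0,1,\ldots\}\to\mathbb{R}$ is bounded below. For every integer $x\ge0$ and every state $c$,
\[
\E\Bigg[\sum_{k=0}^{x+T_i+F_i+T_{i+1}}\big(1+|\eps(k)|\big)\,\Bigg|\,C_i=c\Bigg]<\infty .
\]
\end{assumption}

The second part ensures that fixed waiting times have finite expected cost and duration. It holds if $\eps$ is bounded and the delays have finite means, as in \cite{ariisit}. It holds for every $\eps$ if the delays are bounded.

We will compare policies with the benchmark
\begin{equation}
\lambda=\liminf_{n\to\infty}\bar\eps_n,\qquad \bar\eps_n=\frac1n\sum_{k=0}^{n-1}\eps(k),
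\end{equation}
which may be $+\infty$. It is the lower limit of the average error of a receiver that gets no updates.

\subsection{Structure of the Scheduling Policy}
Let $\G_i$ be the $\sigma$-field generated by $(C_j,T_j,F_j)_{j\le i}$ and by a random seed that is independent of the network. A causal policy chooses $(\tau_{i+1},b_{i+1})$ as a $\G_i$-measurable pair for each $i\ge1$. The set of these policies is $\Pi_l$. Initially $S_1=b_1=0$, and $C_1$ and $\Delta(0)$ are given constants.\footnote{In \cite{ari}, the first packet has length one. We give it length $l$ to keep the notation uniform. It enters the proof only through initial terms of finite mean, which vanish in the time average.}

\section{Optimal Scheduling: Time-invariant Packet~Length}

\subsection{Problem Formulation}
The problem is to attain $\opt=\inf_{\pi\in\Pi_l}J(\pi)$, where
\begin{equation}\label{problem}
J(\pi)=\limsup_{H\to\infty}\frac1H\,\E_\pi\Bigg[\sum_{t=0}^{H-1}\eps\big(\Delta(t)\big)\Bigg].
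\end{equation}

\subsection{Optimal Solution}
For $\delta\ge1$, define the index
\begin{equation}\label{index}
\gamma(\delta,c)=\inf_{\tau\in\{1,2,\ldots\}}\frac1\tau\sum_{k=0}^{\tau-1}\E_c\big[\eps(\delta+T+k)\big].
\end{equation}
This agrees with the minimum in \cite{ari} whenever that minimum exists. For $\beta\in\mathbb{R}$, the policy $\pi_\beta$ acts as follows when $\Delta(A_i)=\delta$ and $C_i=c$. It waits for
\begin{equation}\label{wait}
\tau_\beta(\delta,c)=\min\{k\ge0:\gamma(\delta+k,c)\ge\beta\}
\end{equation}
slots and selects the buffer position
\begin{align}\label{buffer}
&b_\beta(c)=\argmin_{b\in\{0,\ldots,B-l\}}\nonumber\\
&\quad\E\Bigg[\sum_{k=0}^{\mathfrak D-1}\big(\eps(b+T_{i+1}+k)-\beta\big)\,\Bigg|\,C_i=c\Bigg],
\end{align}
where $\mathfrak D=F_{i+1}+\tau_\beta(b+T_{i+1}+F_{i+1},C_{i+1})+T_{i+2}$. Ties are broken in any fixed way.

Call $\beta$ \emph{admissible} if all the waits \eqref{wait} are finite and $\E[\mathfrak D\mid C_i=c]<\infty$ for all $b$ and $c$. For admissible $\beta$, put
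\begin{equation}\label{g}
g(\beta)=\E\Bigg[\sum_{t=A_i}^{A_{i+1}-1}\eps\big(\Delta(t)\big)\Bigg]-\beta\,\E[A_{i+1}-A_i],
\end{equation}
where the system runs under $\pi_\beta$. As in the proof in \cite{ari}, the expectations in \eqref{g} refer to the steady state, which here means $C_1\sim\mu$ and $i\ge2$. A \emph{root} of $g$ is an admissible $\beta$ with $g(\beta)=0$.

\begin{theorem}[{cf.\ \cite[Theorem~1]{ari}}]\label{thm}
Under Assumption~\ref{ass}, the function $g$ has at most one root, and the following hold.
\begin{itemize}
\item[(a)] If $\beta\le\lambda$ is a root of $g$, then the policy $\pi_\beta$ given by \eqref{wait} and \eqref{buffer} is optimal in $\Pi_l$, and $\beta=\opt$.
\item[(b)] If $\opt<\lambda$, then such a root exists.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
There are three steps.

\textbf{Step 1:} Let $Q$ be the partial sum of $\eps-\beta$. The inequality $\gamma(x,c)\ge\beta$ says that no later submission age gives a smaller value of $\E_c[Q(x+T)]$. Hence \eqref{wait} minimizes the expected value of $Q$ at replacement, and \eqref{buffer} then minimizes the expected cost of the whole packet. The steady-state mean of this minimum is $g(\beta)$.

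\textbf{Step 2:} Add up the costs of the packets submitted before slot $H$. This shows that $g(\beta)=0$ implies $J(\pi_\beta)\le\beta$, and that $g(\beta)>0$ with $\beta<\lambda$ implies $\opt\ge\beta$.

\textbf{Step 3:} The function $g$ is a minimum of strictly decreasing affine functions. The theorem follows from Step~2 and the intermediate value theorem.

Appendix~\ref{appthm} contains the complete proof.
\end{proof}

The argument explains why the buffer position does not depend on the current AoI. That AoI belongs to the packet being replaced, whereas the buffer position affects only the cost of the packet that replaces it.

\section{Scope of the Optimality Condition}
The statement in \cite{ari} is that $g$ has a unique root, that this root equals $\opt$, and that the corresponding policy is optimal. The next result relates it to the condition in Theorem~\ref{thm}. It is not used in the proof of that theorem.

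\begin{proposition}\label{prop}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] If $\bar\eps_n\to\infty$, then $\opt<\lambda$. Hence the statement in \cite{ari} is true.
\item[(b)] If the sequence $(\bar\eps_n)$ is bounded, or if the transmission delays are bounded, then every admissible $\beta$ satisfies $\beta\le\lambda$. Hence the statement in \cite{ari} is true if and only if $g$ has a root.
\item[(c)] There is an instance with bounded $\eps$ and constant delays in which the infimum in \eqref{index} is always attained, but $g$ has no root.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{appprop}. Parts (a) and (b) include every bounded error function, every non-decreasing error function, and every network with bounded transmission delays. They leave out only the case in which the transmission delays are unbounded and, at the same time, $\liminf\bar\eps_n<\limsup\bar\eps_n=\infty$. Theorem~\ref{thm} applies in that case too, but we make no claim about a root larger than $\lambda$.

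\section{Conclusion}
For a fixed packet length, each scheduling decision affects the cost of exactly one packet. Under Assumption~\ref{ass}, and provided that the threshold equation has a root not exceeding $\lambda$, this fact and the law of large numbers establish the optimality of the policy of \cite{ari}. Such a root exists whenever some policy has average error below~$\lambda$.

\begin{thebibliography}{99}
\bibitem{ari} \c{C}.~Ar{\i}, M.~K.~C. Shisher, Y.~Sun, and E.~Uysal, ``Goal-oriented status updating for real-time remote inference over networks with two-way delay,'' arXiv:2410.08706.
\bibitem{ariisit} \c{C}.~Ar{\i}, M.~K.~C. Shisher, E.~Uysal, and Y.~Sun, ``Goal-oriented communications for remote inference under two-way delay with memory,'' in \emph{Proc. IEEE ISIT}, 2024, arXiv:2311.11143.
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.
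\bibitem{shisher22} M.~K.~C. Shisher and Y.~Sun, ``How does data freshness affect real-time supervised learning?'' in \emph{Proc. ACM MobiHoc}, 2022, pp.~31--40.
\bibitem{shisher24} M.~K.~C. Shisher, Y.~Sun, and I.-H. Hou, ``Timely communications for remote inference,'' \emph{IEEE/ACM Trans. Netw.}, 2024, arXiv:2404.16281.
\bibitem{shisher23} M.~K.~C. Shisher, B.~Ji, I.-H. Hou, and Y.~Sun, ``Learning and communications co-design for remote inference systems: Feature length selection and transmission scheduling,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2023, arXiv:2308.10094.
\bibitem{sun17} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, pp.~7492--7508, 2017.
\bibitem{suncyr} Y.~Sun and B.~Cyr, ``Sampling for data freshness optimization: Non-linear age functions,'' \emph{J. Commun. Netw.}, vol.~21, no.~3, pp.~204--219, 2019.
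\bibitem{dinkelbach} W.~Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Science}, vol.~13, no.~7, pp.~492--498, 1967.
\bibitem{borkar} V.~S. Borkar, \emph{Topics in Controlled Markov Chains}. Longman, 1991.
\bibitem{norris} J.~R. Norris, \emph{Markov Chains}. Cambridge University Press, 1997.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm}}\label{appthm}
Adding the same constant to $\eps$ and $\beta$ changes neither the policy nor the value in \eqref{g}, and it shifts $J$ and $\lambda$ by that constant. We may therefore assume that $\eps\ge0$. Put
\[
Q(n)=\kappa+\sum_{k=0}^{n-1}\big(\eps(k)-\beta\big).
\]
If $\beta\ge\lambda$, take $\kappa=0$. If $\beta<\lambda$, fix $\eta\in(0,\lambda-\beta)$ and take $\kappa\ge0$ so large that
\begin{equation}\label{growth}
Q(n)\ge\eta n\qquad\text{for all }n\ge0 .
\end{equation}

\textbf{Step 1: The cost of one packet.}
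Packet $i$ is delivered at age $a_i=b_i+T_i$ and replaced at age $r_i=a_i+F_i+\tau_{i+1}+T_{i+1}$. Its cost is
\begin{equation}
W_i=\sum_{t=D_i}^{D_{i+1}-1}\big(\eps(\Delta(t))-\beta\big)=Q(r_i)-Q(a_i).
\end{equation}
Let $u_c(x)=\E_c[Q(x+T)]$. Minimizing first over the wait and then over the buffer position leads to
\begin{align}
v(\delta,c)&=\inf_{x\ge\delta}u_c(x),\label{v}\\
m(c)&=\min_b\,\E_c\big[v(b+T+F,C)-Q(b+T)\big].\label{m}
\end{align}

Since $u_c(x+\tau)-u_c(x)=\sum_{k<\tau}\E_c[\eps(x+T+k)-\beta]$, we have
\begin{equation}\label{equiv}
\gamma(x,c)\ge\beta\iff u_c(y)\ge u_c(x)\ \text{ for all }y>x .
\end{equation}
Every minimizer in \eqref{v} has this property. Conversely, let $x\ge\delta$ be the first point that has it. A minimizer of $u_c$ on $\{\delta,\ldots,x\}$ is then a minimizer in \eqref{v}, so it has the property and must equal $x$. Thus $\tau_\beta(\delta,c)$ is finite exactly when the infimum \eqref{v} is attained, and in that case $\delta+\tau_\beta(\delta,c)$ attains it.

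Every $\beta<\lambda$ is admissible. Indeed, \eqref{growth} shows that the infimum is attained and that $\eta\,\tau_\beta(\delta,c)\le v(\delta,c)\le u_c(\delta)$, while $\E_c[u_C(b+T+F)]<\infty$ by Assumption~\ref{ass}.

Now let $\beta$ be any admissible value. The sum in \eqref{buffer} is integrable, because it is at least $-|\beta|\mathfrak D$ and its mean is no larger than with zero wait. Its mean is the expectation in \eqref{m}, so $b_\beta(c)$ attains $m(c)$. Conditioning first on $\G_i$, which fixes $\tau_{i+1}$, and then on $\G_{i-1}$, which fixes $b_i$, gives
\begin{equation}\label{key}
\E[W_i\mid\G_{i-1}]\ge m(C_{i-1}),\qquad i\ge2,
\end{equation}
for every policy under which $W_i$ is integrable. \emph{Equality holds under $\pi_\beta$.}

Finally, $[A_i,A_{i+1})$ is obtained from $[D_i,D_{i+1})$ by removing $[D_i,A_i)$ and adding $[D_{i+1},A_{i+1})$. In the steady state of $\pi_\beta$, these two feedback intervals have the same finite expected cost. Hence
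\begin{equation}\label{gm}
g(\beta)=\E[W_i]=\sum_c\mu_c\,m(c).
\end{equation}

\textbf{Step 2: Summing over packets.}
For $H\ge2$, let $K\le H$ be the number of packets submitted before slot $H$. The event $\{i\le K\}=\{S_i<H\}$ belongs to $\G_{i-1}$. In the expectation of a sum of integrable terms over $2\le i\le K$, we may therefore condition the $i$-th term on $\G_{i-1}$.

Let $f$ be a real function on the delay states, and let $\bar f=\sum_c\mu_cf(c)$. The law of large numbers for finite irreducible chains \cite[Theorem~1.10.2]{norris} states that $n^{-1}\sum_{i\le n}f(C_i)\to\bar f$ almost surely. So the uniformly bounded variables $H^{-1}\max_{n\le H}\big|\sum_{i\le n}(f(C_i)-\bar f)\big|$ tend to zero almost surely and in mean. Under every policy, it follows that
\begin{equation}\label{lln}
\E\Bigg[\sum_{i=2}^Kf(C_{i-1})\Bigg]=\bar f\,\E[K-1]+o(H).
\end{equation}

\emph{(i) If $g(\beta)=0$, then $J(\pi_\beta)\le\beta$.}

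Here $\beta\ge0$, since $\eps\ge0$. We complete the last inter-delivery interval and use $H\le D_{K+1}\le H+r_K$ to get
\[
\sum_{t<H}\eps(\Delta(t))\le\sum_{t<D_2}\eps(\Delta(t))+\sum_{i=2}^KW_i+\beta\Big(H+\max_{2\le i\le H}r_i\Big).
\]
Under $\pi_\beta$, the first sum on the right has finite mean, by Assumption~\ref{ass} and the integrability of the sum in \eqref{buffer} for $b=0$. The second has mean $o(H)$, by \eqref{key}--\eqref{lln}. For every $s>0$,
\[
\E\Big[\max_{2\le i\le H}r_i\Big]\le s+H\max_c\E\big[(r_2-s)^+\mid C_1=c\big].
\]
Since $\beta$ is admissible, the choice $s=\sqrt H$ makes this $o(H)$. This proves (i).

\emph{(ii) If $\beta<\lambda$ and $g(\beta)>0$, then $\opt\ge\beta$.}

An arbitrary policy may incur a large cost after slot $H$ on its last packets, so we cap that cost. For $M>0$, let $Q_M=\min\{Q,M\}$ and $W_i^M=Q_M(r_i)-Q(a_i)$. Put $v_M(\delta,c)=\inf_{x\ge\delta}\E_c[Q_M(x+T)]$, and define $m_M$ by \eqref{m} with $v_M$ in place of $v$. Under every policy, $W_i^M$ is integrable, and the conditioning that gave \eqref{key} gives $\E[W_i^M\mid\G_{i-1}]\ge m_M(C_{i-1})$.

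We have $v_M(\delta,c)\uparrow v(\delta,c)$ as $M\to\infty$. To see this, use \eqref{growth} to choose $x_0$ such that $Q\ge v(\delta,c)$ on $[x_0,\infty)$. Once $M\ge v(\delta,c)$, no $x\ge x_0$ gives a value below $v(\delta,c)$, and monotone convergence applies to each of the finitely many other $x$. Consequently $m_M\uparrow m$. By \eqref{gm}, we can fix $M$ such that $\sum_c\mu_cm_M(c)\ge0$.

Before slot $H$, each packet $i\le K$ contributes $Q(x)-Q(a_i)$ for some $x\ge a_i$, and later packets contribute nothing. If $i\le K-2$, then $x=r_i$, because $D_{i+1}<S_K<H$. Since $Q\ge0$,
\[
\sum_{t<H}\big(\eps(\Delta(t))-\beta\big)\ge\sum_{i=2}^KW_i^M-2M-Q(a_1)-Q(\Delta(0)).
\]
By \eqref{lln} with $f=m_M$, the mean of the right side is at least $-o(H)$. Hence $J(\pi)\ge\beta$ for every $\pi\in\Pi_l$, which proves~(ii).

\textbf{Step 3: The root.}
Let $\beta$ and $\beta'$ be admissible, and let $L_\beta\in(0,\infty)$ be the steady-state mean of $D_{i+1}-D_i$ under $\pi_\beta$. Applying \eqref{key} with parameter $\beta'$ to the policy $\pi_\beta$, and using \eqref{gm}, gives
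\begin{equation}
g(\beta')\le g(\beta)-(\beta'-\beta)L_\beta,
\end{equation}
with equality for $\beta=\beta'$. Thus $g$ is strictly decreasing and has at most one root. On $(-\infty,\lambda)$ it is a real-valued minimum of affine functions, so it is concave and hence continuous.

If $\beta\le\lambda$ is a root, then $g(\beta')>0$ for all $\beta'<\beta$. Claims (ii) and (i) give $\beta\le\opt\le J(\pi_\beta)\le\beta$, which proves (a).

If $\opt<\lambda$, choose $\beta_1\in(\opt,\lambda)$. Then $g(\beta_1)\le0$ by (ii). Since $\eps\ge0$, we also have $\beta_1>0$ and $g(0)\ge0$. So $g$ has a root in $[0,\beta_1]$, which proves (b). \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop}}\label{appprop}
We may again assume that $\eps\ge0$.

\textbf{(a)} Under the policy with $b_i=\tau_i=0$, Assumption~\ref{ass} bounds the expected total error of each packet by a constant. At most $H$ packets are used before slot $H$, so $\opt<\infty=\lambda$. Theorem~\ref{thm} now applies.

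\textbf{(b)} Let $P(n)=n\bar\eps_n$, fix $\theta\in(0,1)$, and take $\tau=\lfloor\theta n\rfloor$ in \eqref{index}, with $n$ large. Then
\[
\tau\,\gamma(\delta,c)\le\E_c\big[P(\delta+T+\tau)\big].
\]
On the event $\{\delta+T\le(1-\theta)n\}$, we have $P(\delta+T+\tau)\le P(n)$. If $T$ is bounded, this event is certain for large $n$. If instead $\bar\eps_k\le R$ for all $k$, then outside this event $P(\delta+T+\tau)\le R(\delta+T)/(1-\theta)$, which has finite mean. In both cases,
\[
\lfloor\theta n\rfloor\,\gamma(\delta,c)\le P(n)+O(1).
\]
Dividing by $n$, taking the lower limit, and letting $\theta\uparrow1$ gives $\gamma(\delta,c)\le\lambda$. A threshold $\beta>\lambda$ is therefore never reached and is not admissible. The last assertion follows from Theorem~\ref{thm}(a).

\textbf{(c)} Take $N=B=l=1$ and $T_i=F_i=1$, and let
\[
\eps(0)=\eps(1)=2,\qquad\eps(\delta)=1-2^{-\delta}\quad(\delta\ge2).
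\]
For $\delta\ge1$, the infimum in \eqref{index} is attained at $\tau=1$ and equals $\eps(\delta+1)<1$. Every admissible $\beta$ is therefore smaller than~$1$. Under $\pi_\beta$, the interval $[A_i,A_{i+1})$ has a fixed length $n\ge2$ and contains each of the ages $1,\ldots,n$ once. Hence
\[
g(\beta)=n+1-\sum_{k=2}^n2^{-k}-\beta n>0,
\]
and $g$ has no root. \hfill$\blacksquare$

\end{document}
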